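# A Short Proof of the Concentration of Tabular LIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of Garreau and von Luxburg that the coefficients returned by Tabular LIME concentrate around an explicit vector. We test the least-squares residual against the basis dual to the interpretable features. This expresses the error of each coefficient exactly in terms of scalar empirical averages, and Hoeffding's inequality then suffices. There is no matrix to invert, no operator norm to estimate, and no matrix concentration. The argument needs fewer samples than the original theorem and controls a stronger norm. It covers general weights with no change, and extends to the default ridge penalty in a few lines.

## 1. Introduction

Predictions of machine learning models now often come with an explanation, and LIME (Ribeiro et al., 2016) is a common way to produce one. The method is randomized: it queries the model at random points and reports the coefficients of a weighted linear fit. Before interpreting these coefficients, one should know what they estimate and how far from it they can be.

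For tabular data, Garreau and von Luxburg (2020b, Theorem 1) settled this point. With high probability, the output $\hat\beta_n$ is close to an explicit vector $\beta^f$ once the number $n$ of queries exceeds an explicit threshold. Their proof writes $\hat\beta_n=\hat\Sigma^{-1}\hat\Gamma$, and then

1. computes $\Sigma=\mathbb E[\hat\Sigma]$ and inverts it by blocks;
2. bounds the operator norm of $\Sigma^{-1}$;
3. controls $\hat\Sigma$ with the matrix Hoeffding inequality of Tropp (2012);
4. controls $\hat\Gamma$ by a separate argument;
5. combines these estimates through three lemmas on perturbed inverses.

Here we ask: *can one reach the same conclusion without solving the least-squares problem?* It turns out that the first-order conditions are enough, provided that one takes the right linear combinations of them.

**Main findings.**

- **A one-page proof (Section 4).** We derive the theorem from a covariance computation and one exact identity. The only result we quote is Hoeffding's inequality for real random variables.
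- **A smaller sample size (Section 3.1).** The factor $d^7p^8$ of the original threshold becomes $d^4p^2$, where $d$ is the dimension and $p$ the number of bins. The bandwidth-dependent factor is replaced by its square root, and the error is measured in $\ell^1$.
- **General weights and regularization (Section 3.2).** The same proof yields the general-weights version of the theorem, and it tolerates a ridge penalty.

**Related work.** The scheme above goes back to Garreau and von Luxburg (2020a). It was carried over to text by Mardaoui and Garreau (2021) and to images by Garreau and Mardaoui (2021). Tan et al. (2023), who allow a ridge penalty, also start from $\hat\Sigma^{-1}\hat\Gamma$. More recently, Liu et al. (2026) obtained first-order expansions, with mean-square remainder bounds, for least-squares estimators of Shapley-type values. We are not aware of an earlier simplification of the proof for Tabular LIME.

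Each of our ingredients has a precedent. Tan et al. (2023) absorb the weights of LIME into the sampling distribution, and observe that the binary features remain independent. Least squares under a product measure on the cube was solved with an orthonormal basis by Ding et al. (2010). Our dual features are the kernels of the weighted Banzhaf index of Marichal and Mathonet (2011, Eq. (14)), together with a kernel for the intercept. Witter et al. (2025, Appendix B) note that the fitted residual is empirically orthogonal to the Banzhaf kernel.

The closest arguments to ours bound an error by a small multiple of itself. This device is classical for linear systems (Higham, 2002, Chapter 7). Kuchibhotla et al. (2019, Theorem 2.1) likewise derive a deterministic error bound for least squares from the normal equations. Applying their bound here would still require the concentration of a matrix in operator norm, that of a vector, and a lower bound on the spectrum of $\Sigma$. Our contribution is to run the argument in the dual basis and in $\ell^1$, where a single family of scalar averages replaces all three.

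**Summary of the paper.** Section 2 recalls the algorithm. The theorem is stated and discussed in Section 3, and proved in full in Section 4. The Appendix deals only with the two extensions.

## 2. Tabular LIME

We work in the setting of Garreau and von Luxburg (2020b). A measurable model $f:\mathbb R^d\to\mathbb R$ is given. Each axis $j$ is cut into $p\geq2$ bins by boundaries $q_{j,0}<\dots<q_{j,p}$, and the example to explain, $\xi$, lies in $\mathcal S:=\prod_j[q_{j,0},q_{j,p}]$.

### 2.1 Sampling perturbed examples

A perturbed example $x\in\mathcal S$ has independent coordinates. To draw $x_j$, one picks one of the $p$ bins uniformly, then draws from a truncated Gaussian on that bin. The *interpretable feature* $z_j$ equals $1$ if this is the bin of $\xi_j$, and $0$ otherwise. Thus $\mathbb P(z_j=1)=1/p$. We account for the intercept by setting $z_0:=1$ and $z:=(z_0,\dots,z_d)$.

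### 2.2 Surrogate model

Given a bandwidth $\nu>0$, set $w:=e^{-1/(2\nu^2)}$. The default weight of $x$ is

$$\pi:=\prod_{j=1}^d w_j,\qquad\text{where } w_j:=w^{1-z_j}. \tag{1}$$

From $n$ independent copies $(x^{(i)},z^{(i)},\pi^{(i)})$ of $(x,z,\pi)$, Tabular LIME computes

$$\hat\beta_n\in\operatorname*{arg\,min}_{\beta\in\mathbb R^{d+1}}\Big\{\sum_{i=1}^n\pi^{(i)}\big(f(x^{(i)})-\beta^\top z^{(i)}\big)^2+\Omega(\beta)\Big\}, \tag{2}$$

where $\Omega$ is a penalty. If $Y$ is a function of $(x,z,\pi)$, we write $\mathbb E[Y]$ for its expectation and $\mathbb E_n[Y]$ for its average over the $n$ copies.

## 3. Main result: concentration of $\hat\beta_n$

We keep the two assumptions of the original theorem.

**Assumption 1 (Bounded model).** We have $|f|\leq C_f$ on $\mathcal S$ for some $C_f>0$.

**Assumption 2 (No regularization).** In Eq. (2), $\Omega=0$.

### 3.1 Explicit limit and sample size

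Set $c:=\frac1p+(1-\frac1p)w$. The limit explanation $\beta^f\in\mathbb R^{d+1}$ has coordinates

$$\beta_j^f:=c^{-d}\Big\{\frac{-pc}{pc-1}\mathbb E[\pi f(x)]+\frac{p^2c^2}{pc-1}\mathbb E[\pi z_jf(x)]\Big\} \tag{3}$$

for $1\leq j\leq d$, and intercept

$$\beta_0^f:=c^{-d}\Big\{\Big(1+\frac d{pc-1}\Big)\mathbb E[\pi f(x)]-\frac{pc}{pc-1}\sum_{j=1}^d\mathbb E[\pi z_jf(x)]\Big\}. \tag{4}$$

**Theorem 1 (Concentration of $\hat\beta_n$).** *Let $\xi\in\mathcal S$, $\varepsilon\in(0,C_f)$, and $\eta\in(0,1]$. Under Assumptions 1 and 2, with the default weights, suppose that*

$$n\geq\frac{2^{12}C_f^2\,d^4p^2e^{1/\nu^2}\log\frac{8d}\eta}{c^{2d}\varepsilon^2}. \tag{5}$$

*Then, with probability at least $1-\eta$, every solution of Eq. (2) satisfies $\|\hat\beta_n-\beta^f\|_1<\varepsilon$.*

**Direct consequences.** Theorem 1 of Garreau and von Luxburg (2020b) asserts that $\mathbb P(\|\hat\beta_n-\beta^f\|_2\geq\varepsilon)\leq\eta$ whenever

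$$n\geq\max\Big\{\frac{2^{12}C_fd^4p^4e^{1/\nu^2}\log\frac{8d}\eta}{c^{2d}\varepsilon^2},\ \frac{2^{15}C_f^2d^7p^8e^{2/\nu^2}\log\frac{8d}\eta}{c^{4d}\varepsilon^2}\Big\}.$$

The second entry of this maximum is the threshold (5) multiplied by $8d^3p^6e^{1/\nu^2}c^{-2d}$, which exceeds $1$ because $c\leq1$. Since $\|\cdot\|_2\leq\|\cdot\|_1$, **the original theorem follows, with its constants**. For $\eta=0$ it is vacuous, the threshold being infinite.

**Limitations.** We have not optimized Eq. (5), and the threshold is far above the sample sizes used in practice. For fixed $\nu$, the factor $c^{-2d}$ grows exponentially with $d$. For the default bandwidth $\nu^2=0.75d$, it is at most $w^{-2d}=e^{4/3}$.

### 3.2 Further consequences

The proof uses very little about the weights. It therefore also gives the version for general weights, which we state as Theorem 5 in Appendix A. Moreover, Assumption 2 can be relaxed.

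**Proposition 2 (Ridge penalty).** *Theorem 1 remains true with $\Omega(\beta)=\lambda\|\beta\|_2^2$, for any $0\leq\lambda\leq\sqrt n/3$.*

This range always includes the default value $\lambda=1$. The proof is in Appendix B.

### 3.3 Outline of the proof of Theorem 1

Eqs. (3) and (4) have the form $\beta_j^f=c^{-d}\,\mathbb E[\pi h_jf(x)]$, where each $h_j$ is a linear combination of $z_0,\dots,z_d$. Multiply the residual $f(x)-\hat\beta_n^\top z$ by $\pi h_j$. The *empirical* mean of the product is zero, by optimality of $\hat\beta_n$. Its *true* mean is $c^d$ times the error on coordinate $j$, because the $h_j$ are dual to the $z_k$. So the error is a gap between a true mean and an empirical mean, which Hoeffding's inequality controls.

## 4. Proof of Theorem 1

Apart from identifying $\beta^f$ in Eq. (8), we use only the following property of the weights $\pi=\prod_jw_j$:

$$\text{the pairs }(w_j,z_j)_{1\leq j\leq d}\text{ are independent},\qquad w\leq w_j\leq1,\qquad\mathbb P(z_j=1)=\tfrac1p. \tag{P}$$

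### 4.1 The study of the dual features

Set $C:=\mathbb E[\pi]$, and define a reweighted expectation by $\tilde{\mathbb E}[Y]:=\mathbb E[\pi Y]/C$. Its density $\prod_j(w_j/\mathbb E[w_j])$ factorizes. Hence, under $\tilde{\mathbb E}$, the features $z_1,\dots,z_d$ are still independent Bernoulli variables. By (P), their parameters satisfy

$$\alpha_j:=\frac{\mathbb E[w_jz_j]}{\mathbb E[w_j]}\geq\frac wp\qquad\text{and}\qquad1-\alpha_j=\frac{\mathbb E[w_j(1-z_j)]}{\mathbb E[w_j]}\geq\frac wp. \tag{6}$$

We define the *dual features* by

$$h_j:=\frac{z_j-\alpha_j}{\alpha_j(1-\alpha_j)}\quad(1\leq j\leq d),\qquad h_0:=1-\sum_{j=1}^d\alpha_jh_j, \tag{7}$$

and let $K_j$ be the largest value taken by $|h_j|$. For the default weights, $\mathbb E[w_j]=c$ and $\mathbb E[w_jz_j]=1/p$. Thus $C=c^d$ and $\alpha_j=1/(pc)$, and Eqs. (3) and (4) say exactly that

$$\beta_j^f=\tilde{\mathbb E}[h_jf(x)]\qquad(0\leq j\leq d). \tag{8}$$

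**Lemma 3 (Dual features).** *For $0\leq j,k\leq d$, we have $\tilde{\mathbb E}[h_jz_k]=\mathbf 1_{j=k}$. Moreover,*

$$\sum_{j=0}^d\tilde{\mathbb E}|h_j|\leq4d+1\qquad\text{and}\qquad\sum_{j=0}^dK_j\leq\frac{3dp}w.$$

*Proof.* For $j\geq1$, the number $\tilde{\mathbb E}[h_jz_k]$ is $\operatorname{Cov}(z_j,z_k)/\operatorname{Var}(z_j)$ under $\tilde{\mathbb E}$, which is $\mathbf 1_{j=k}$ by independence. It follows that $\tilde{\mathbb E}[h_0z_0]=1$, and that $\tilde{\mathbb E}[h_0z_k]=\alpha_k-\alpha_k=0$ for $k\geq1$.

Next, for $j\geq1$, $|h_j|$ equals $1/\alpha_j$ when $z_j=1$ and $1/(1-\alpha_j)$ otherwise. So $\tilde{\mathbb E}|h_j|=2$, and $K_j\leq p/w$ by Eq. (6). The triangle inequality gives $\tilde{\mathbb E}|h_0|\leq1+2d$ and $K_0\leq1+dp/w$. Summing over $j$ yields both bounds. ∎

### 4.2 An exact expression for the error

From now on we write $\hat\beta$ for $\hat\beta_n$, and $D[Y]:=\mathbb E_n[Y]-\mathbb E[Y]$.

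**Lemma 4 (Error identity).** *Under Assumption 2, every solution $\hat\beta$ of Eq. (2) satisfies, for $0\leq j\leq d$,*

$$C(\hat\beta_j-\beta_j^f)=D[\pi h_jf(x)]-\sum_{k=0}^d\hat\beta_k\,D[\pi h_jz_k].$$

*Proof.* The first-order conditions for Eq. (2) read $\mathbb E_n[\pi z_k(f(x)-\hat\beta^\top z)]=0$ for $0\leq k\leq d$. Since $h_j$ is a linear combination of the $z_k$,

$$\mathbb E_n[\pi h_jf(x)]-\sum_{k=0}^d\hat\beta_k\,\mathbb E_n[\pi h_jz_k]=0. \tag{9}$$

By Eq. (8) and Lemma 3,

$$\mathbb E[\pi h_jf(x)]-\sum_{k=0}^d\hat\beta_k\,\mathbb E[\pi h_jz_k]=C(\beta_j^f-\hat\beta_j).$$

Subtract the second display from the first. ∎

### 4.3 Concentration of $\hat\beta_n$

We use the inequality of Hoeffding (1963) in the following form: if $|Y|\leq K$, then $\mathbb P(|D[Y]|>tK)\leq2e^{-nt^2/2}$ for all $t>0$.

*Proof of Theorem 1.* Dividing $f$ and $\varepsilon$ by $C_f$, we may assume that $C_f=1$ and $\varepsilon<1$. Set

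$$t:=\frac{wC\varepsilon}{32d^2p},$$

so that Eq. (5) reads $nt^2\geq4\log\frac{8d}\eta$. Consider the event that

$$|D[\pi h_jg]|\leq tK_j\quad\text{for all }0\leq j\leq d\text{ and all }g\in\{f(x),z_0,\dots,z_d\}. \tag{10}$$

There are $(d+1)(d+2)\leq6d^2$ conditions, and $|\pi h_jg|\leq K_j$ in each of them. By Hoeffding's inequality, (10) fails with probability at most $12d^2(\frac{\eta}{8d})^2\leq\eta$.

Suppose that (10) holds, and let $\Delta:=\|\hat\beta-\beta^f\|_1$. By Lemma 4,

$$C|\hat\beta_j-\beta_j^f|\leq tK_j\,(1+\|\hat\beta\|_1). \tag{11}$$

Eq. (8) and Lemma 3 give $\|\beta^f\|_1\leq4d+1$, whence $1+\|\hat\beta\|_1\leq6d+\Delta$. Summing Eq. (11) over $j$ and using $\sum_jK_j\leq3dp/w$, we get

$$\Delta\leq\frac{3\varepsilon}{32d}\,(6d+\Delta)\leq\frac{6\varepsilon+\Delta}{10}. \tag{12}$$

Therefore $\Delta\leq2\varepsilon/3<\varepsilon$. ∎

## 5. Conclusion: strengths and weaknesses of the argument

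We have reduced the concentration of Tabular LIME to that of bounded scalar averages. The intercept is treated together with the other coefficients, and the design never has to be shown to have full rank. Full rank is instead a by-product: on the event (10), the solutions of Eq. (2) form a bounded affine space, hence a single point.

The brevity comes from the product form of the weights, which makes the dual features explicit. The cosine weights used for text and images do not factorize. Lemma 4 applies to any dual basis, but in those settings Lemma 3 would have to be replaced.

# Appendix

## A. General weights

In their appendix, Garreau and von Luxburg (2020b) replace the factors in Eq. (1) by

$$w_j:=\exp\Big(\frac{-(\tau_j(\xi_j)-\tau_j(x_j))^2}{2\nu^2}\Big),$$

where the $\tau_j$ are fixed functions of oscillation at most $1$. As in their proof, this assumption is used in the form $|\tau_j(\xi_j)-\tau_j(x_j)|\leq1$ almost surely. With $C=\mathbb E[\pi]$ and $\alpha_j$ as in Eq. (6), their limit is

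$$\beta_j^f=\frac1C\Big\{\frac{-\mathbb E[\pi f(x)]}{1-\alpha_j}+\frac{\mathbb E[\pi z_jf(x)]}{\alpha_j(1-\alpha_j)}\Big\}\qquad(1\leq j\leq d),$$

$$\beta_0^f=\frac1C\Big\{\Big(1+\sum_{j=1}^d\frac{\alpha_j}{1-\alpha_j}\Big)\mathbb E[\pi f(x)]-\sum_{j=1}^d\frac{\mathbb E[\pi z_jf(x)]}{1-\alpha_j}\Big\}.$$

**Theorem 5 (Concentration of $\hat\beta_n$, general weights).** *Theorem 1 holds for these weights and this $\beta^f$, with $C$ in place of $c^d$ in Eq. (5).*

*Proof.* The pairs $(x_j,z_j)$ are independent and $w\leq w_j\leq1$, so (P) holds. The two displays above are Eq. (8). Section 4 uses nothing else about the weights. ∎

The original threshold for general weights is the maximum quoted in Section 3.1, with $C$ in place of $c^d$. Since $C\leq1$, the same comparison shows that Theorem 5 implies the original result.

## B. Proof of Proposition 2

The ridge solution scales with $f$, so we may again take $C_f=1$. We work on the event (10). The first-order conditions become

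$$\mathbb E_n[\pi z_k(f(x)-\hat\beta^\top z)]=\lambda\hat\beta_k/n.$$

Write $h_j=\sum_ka_{jk}z_k$. Each $a_{jk}$ is a value of $h_j$ or a difference of two such values, so $|a_{jk}|\leq2K_j$. The right-hand side of Eq. (9) is now $\frac\lambda n\sum_ka_{jk}\hat\beta_k$, which is at most $\frac{2\lambda}nK_j\|\hat\beta\|_1$ in absolute value. Hence Eq. (11) holds with $t+2\lambda/n$ in place of $t$.

Since $nt^2\geq4$ and $\lambda\leq\sqrt n/3$, we have $2\lambda/n\leq t/3$. Eq. (12) becomes

$$\Delta\leq\frac\varepsilon{8d}\,(6d+\Delta)\leq\frac{6\varepsilon+\Delta}8,$$

so that $\Delta\leq6\varepsilon/7<\varepsilon$. ∎
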